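# A Short Proof of the Spectral Error Bound for Fast Randomized Singular Value Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast randomized singular value thresholding (FRSVT), due to Oh, Matsushita, Tai and Kweon, thresholds a projection of a matrix in place of the matrix itself. Its main guarantee is an average error bound in the spectral norm. We derive this bound from one deterministic inequality: for every orthogonal projector, the spectral error after thresholding is at most the spectral error before thresholding. The proof uses one eigenvector computation, the monotonicity of the matrix square root, and Pythagoras' theorem, and it gives a stronger bound than the original. It also closes a gap, because the original argument assumes that thresholding is non-expansive in the spectral norm, which is false for general pairs of matrices.

## 1 INTRODUCTION

First-order methods for nuclear norm minimization repeatedly solve the subproblem

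$$\min_{\mathbf X}\ \tau\|\mathbf X\|_*+\tfrac12\|\mathbf X-\mathbf A\|_F^2,$$

where $\mathbf A\in\mathbb R^{m\times n}$ and $\tau\ge0$. Its solution is given by the following operator.

**Definition 1 (Singular value thresholding (SVT) [2]).** *If $\mathbf A=\sum_j\sigma_j\mathbf u_j\mathbf v_j^\top$ is a singular value decomposition, with $\sigma_1\ge\sigma_2\ge\cdots$, then*

$$\mathbb S_\tau(\mathbf A)=\sum_j\max(\sigma_j-\tau,0)\,\mathbf u_j\mathbf v_j^\top .$$

To avoid a full decomposition, Oh *et al.* [1] threshold a randomized low-rank approximation $\hat{\mathbf A}$ of $\mathbf A$. Fix a target rank $k\ge2$ and an over-sampling parameter $p\ge2$ with $k+p\le\min(m,n)$. Let $\eta\ge0$ be the number of power iterations, put $q=2\eta+1$, and define

$$\beta=\left[\left(1+\sqrt{\frac{k}{p-1}}\right)\sigma_{k+1}^{q}+\frac{e\sqrt{k+p}}{p}\Big(\sum_{j>k}\sigma_j^{2q}\Big)^{1/2}\right]^{1/q}. \tag{1}$$

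Their main result [1, Theorem 4] assumes $\mathbb E\|\mathbf A-\hat{\mathbf A}\|_2\le\beta$. It concludes that there is a constant $1<C\le2$ with

$$\mathbb E\|\mathbb S_\tau(\mathbf A)-\mathbb S_\tau(\hat{\mathbf A})\|_2\le C\beta-\min(\sigma_{k+1},\tau). \tag{2}$$

This paper gives a short proof of (2). Its contributions are as follows.

- We show that $\|\mathbb S_\tau(\mathbf A)-\mathbb S_\tau(\mathbf{PA})\|_2\le\|\mathbf A-\mathbf{PA}\|_2$ for every orthogonal projector $\mathbf P$.
- We deduce that the left side of (2) is at most $\beta$. Since $\beta\ge\sigma_{k+1}$, this gives (2) with $C=2$, without any separate estimate for the subtracted term.
- We show by example where the original argument fails, and that no universal constant smaller than $2$ is possible under the hypothesis of (2).

### 1.1 Related Works

The only earlier argument for (2) that we know is the one in [1]. It introduces the dual operator $\mathbb P_\tau(\mathbf A)=\mathbf A-\mathbb S_\tau(\mathbf A)$, states a spectral pseudo-contraction inequality for the pair $\mathbb S_\tau,\mathbb P_\tau$, and then bounds the error of $\mathbb P_\tau$ from below. We use none of these steps. The second is false in general, and the third does not allow over-sampling (Sec. 4).

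The obstruction is classical. Kato [4] showed that the operator absolute value is not Lipschitz in the operator norm, and Aleksandrov and Peller [6] determined its modulus of continuity. Hölder estimates do carry over from scalars to operators [5], and that theory gives our Lemma 1 up to a constant factor. We need an explicit constant, so we prove the lemma directly. Testing on an extremal eigenvector of a difference is a standard device for matrix square roots; see [7], [8].

Persson and Kressner [9] and Persson *et al.* [10] transfer low-rank error bounds from a positive semi-definite matrix to an operator monotone function of it. Their goal is close to ours, but thresholding is not operator monotone. Bellavia *et al.* [11], [12] study the SVT iteration with inexact and randomized decompositions. Their convergence theorems measure the thresholding error in the Frobenius or nuclear norm.

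The quantity $\beta$ and the bound on $\mathbb E\|\mathbf A-\hat{\mathbf A}\|_2$ are due to Halko *et al.* [3]. For completeness, Lemma 2 recalls the standard proof (see also [13]), and we claim no novelty for it.

**Scope of this work** We treat a single application of the operator in exact arithmetic. The convergence of the surrounding optimization algorithm is not considered.

## 2 RANDOMIZED SINGULAR VALUE THRESHOLDING

FRSVT finds a matrix $\mathbf Q$ with orthonormal columns and returns $\mathbf Q\,\mathbb S_\tau(\mathbf Q^\top\mathbf A)=\mathbb S_\tau(\mathbf Q\mathbf Q^\top\mathbf A)$. The approximation in (2) is therefore

$$\hat{\mathbf A}=\mathbf{PA},\qquad \mathbf P=\mathbf Q\mathbf Q^\top,$$

which is denoted $\hat{\mathbf A}_k$ in [1]. In the Gaussian power scheme, $\mathbf P$ projects onto the range of $(\mathbf A\mathbf A^\top)^\eta\mathbf A\boldsymbol\Omega$, where $\boldsymbol\Omega\in\mathbb R^{n\times(k+p)}$ is standard Gaussian. We allow $\mathbf P$ to have any rank, so it does not matter whether $\mathbf Q$ keeps $k$ or $k+p$ columns.

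For a symmetric matrix $\mathbf F$, let $\mathbf F_+$ be the matrix obtained by replacing its negative eigenvalues with zero. We write $\preceq$ for the positive semi-definite order.

**Definition 2 (Floored modulus).** *For $\tau>0$, let*

$$\mathbf M_\tau(\mathbf A)=\big(\mathbf A^\top\mathbf A+(\tau^2\mathbf I-\mathbf A^\top\mathbf A)_+\big)^{1/2}.$$

This is $(\mathbf A^\top\mathbf A)^{1/2}$ with each eigenvalue $\sigma$ replaced by $\max(\sigma,\tau)$. Writing $\mathbf M=\mathbf M_\tau(\mathbf A)$, we read off from the singular value decomposition that

$$\mathbf M\succeq\tau\mathbf I,\qquad \|\mathbf A\mathbf M^{-1}\|_2\le1,\qquad \mathbb S_\tau(\mathbf A)=\mathbf A(\mathbf I-\tau\mathbf M^{-1}). \tag{3}$$

## 3 ANALYSIS

We first compare the errors before and after thresholding for a fixed projector, and then take expectations.

### 3.1 SVT under an Orthogonal Projection

If the residual $\mathbf A-\mathbf{PA}$ has norm $\varepsilon$, the Gram matrices of $\mathbf A$ and $\mathbf{PA}$ differ by only $\varepsilon^2$. A square-root estimate for positive parts is therefore enough.

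**Lemma 1 (Positive parts).** *If $\mathbf F,\mathbf G\preceq\tau^2\mathbf I$ are symmetric, then*

$$\|\mathbf F_+-\mathbf G_+\|_2^2\le\tau^2\|\mathbf F-\mathbf G\|_2.$$

*Proof.* Let $\lambda=\|\mathbf F_+-\mathbf G_+\|_2$. After exchanging $\mathbf F$ and $\mathbf G$ if necessary, there is a unit vector $\mathbf x$ with $\mathbf F_+\mathbf x=\mathbf G_+\mathbf x+\lambda\mathbf x$. Since $\mathbf F_+\mathbf F=\mathbf F_+^2$ and $\mathbf G_+\mathbf G=\mathbf G_+^2$,

$$\begin{aligned}
\langle\mathbf F_+\mathbf x,(\mathbf F-\mathbf G)\mathbf x\rangle
&=\|\mathbf G_+\mathbf x+\lambda\mathbf x\|_2^2-\|\mathbf G_+\mathbf x\|_2^2-\lambda\langle\mathbf x,\mathbf G\mathbf x\rangle\\
&=\lambda^2+\lambda\langle\mathbf x,(2\mathbf G_+-\mathbf G)\mathbf x\rangle\ \ge\ \lambda^2,
\end{aligned}$$

because $2\mathbf G_+-\mathbf G\succeq\mathbf 0$. The left side is at most $\tau^2\|\mathbf F-\mathbf G\|_2$, as $\|\mathbf F_+\|_2\le\tau^2$. □

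**Proposition 1 (Thresholding does not increase the projection error).** *For every $\mathbf A\in\mathbb R^{m\times n}$, $\tau\ge0$ and orthogonal projector $\mathbf P$,*

$$\|\mathbb S_\tau(\mathbf A)-\mathbb S_\tau(\mathbf{PA})\|_2\le\|\mathbf A-\mathbf{PA}\|_2 .$$

*Proof.* The case $\tau=0$ is trivial, so let $\tau>0$. Put $\mathbf B=\mathbf{PA}$, $\mathbf R=\mathbf A-\mathbf B$ and $\varepsilon=\|\mathbf R\|_2$, and let $\mathbf M=\mathbf M_\tau(\mathbf A)$ and $\mathbf N=\mathbf M_\tau(\mathbf B)$.

The ranges of $\mathbf B$ and $\mathbf R$ are orthogonal, so $\mathbf A^\top\mathbf A-\mathbf B^\top\mathbf B=\mathbf R^\top\mathbf R$ has norm $\varepsilon^2$. Lemma 1, applied to $\tau^2\mathbf I-\mathbf A^\top\mathbf A$ and $\tau^2\mathbf I-\mathbf B^\top\mathbf B$, gives $\|\mathbf M^2-\mathbf N^2\|_2\le\varepsilon^2+\tau\varepsilon$. Since $\mathbf N\succeq\tau\mathbf I$,

$$\mathbf M^2\preceq\mathbf N^2+(\varepsilon^2+\tau\varepsilon)\mathbf I\preceq(\mathbf N+\varepsilon\mathbf I)^2.$$

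The square root preserves the order of positive semi-definite matrices [7, Ch. V], so $\mathbf M\preceq\mathbf N+\varepsilon\mathbf I$. In the same way $\mathbf N\preceq\mathbf M+\varepsilon\mathbf I$. Hence $\|\mathbf M-\mathbf N\|_2\le\varepsilon$.

Now let $\mathbf T=\tau\mathbf M^{-1}$, whose eigenvalues lie in $[0,1]$. By (3) and the identity $\mathbf N^{-1}-\mathbf M^{-1}=\mathbf N^{-1}(\mathbf M-\mathbf N)\mathbf M^{-1}$,

$$\mathbb S_\tau(\mathbf A)-\mathbb S_\tau(\mathbf B)=\mathbf R(\mathbf I-\mathbf T)+\mathbf B\mathbf N^{-1}(\mathbf M-\mathbf N)\mathbf T .$$

The two terms have orthogonal ranges, and $\|\mathbf B\mathbf N^{-1}\|_2\le1$. Thus, for every $\mathbf x$,

$$\|(\mathbb S_\tau(\mathbf A)-\mathbb S_\tau(\mathbf B))\mathbf x\|_2^2\le\varepsilon^2\big(\|(\mathbf I-\mathbf T)\mathbf x\|_2^2+\|\mathbf T\mathbf x\|_2^2\big)\le\varepsilon^2\|\mathbf x\|_2^2,$$

since $(1-t)^2+t^2\le1$ on $[0,1]$. □

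### 3.2 Average Error Bound with the Power Scheme

The inequality $\mathbb E\|\mathbf A-\hat{\mathbf A}\|_2\le\beta$ is a hypothesis of [1, Theorem 4], so Proposition 1 already suffices for that theorem. To make the guarantee for the algorithm complete, we also check the hypothesis for the Gaussian power scheme.

We use three standard Gaussian estimates [3, Propositions 10.1 and 10.2]. For fixed $\mathbf X,\mathbf Y$ and a standard Gaussian matrix $\boldsymbol\Gamma$,

$$\mathbb E\|\mathbf X\boldsymbol\Gamma\mathbf Y\|_2\le\|\mathbf X\|_2\|\mathbf Y\|_F+\|\mathbf X\|_F\|\mathbf Y\|_2. \tag{4}$$

If $\boldsymbol\Gamma$ has size $k\times(k+p)$ with $k,p\ge2$, its pseudo-inverse satisfies

$$\mathbb E\|\boldsymbol\Gamma^\dagger\|_F^2=\frac{k}{p-1},\qquad \mathbb E\|\boldsymbol\Gamma^\dagger\|_2\le\frac{e\sqrt{k+p}}{p}. \tag{5}$$

**Lemma 2 (Range finder [3, Corollary 10.10]).** *The projector of the Gaussian power scheme satisfies $\mathbb E\|\mathbf A-\mathbf{PA}\|_2\le\beta$.*

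*Proof.* Let $\mathbf Z=(\mathbf A\mathbf A^\top)^\eta\mathbf A=\sum_j\sigma_j^q\mathbf u_j\mathbf v_j^\top$. Complete $\mathbf V_1=[\mathbf v_1,\dots,\mathbf v_k]$ to an orthogonal matrix $[\mathbf V_1,\mathbf V_2]$. The matrices $\boldsymbol\Omega_i=\mathbf V_i^\top\boldsymbol\Omega$ are independent and standard Gaussian, and $\boldsymbol\Omega_1\boldsymbol\Omega_1^\dagger=\mathbf I$ almost surely.

Multiplying $(\mathbf I-\mathbf P)\mathbf Z\boldsymbol\Omega=\mathbf 0$ on the right by $\boldsymbol\Omega_1^\dagger$ gives $(\mathbf I-\mathbf P)\mathbf Z\mathbf V_1=-(\mathbf I-\mathbf P)\mathbf Z\mathbf V_2\boldsymbol\Omega_2\boldsymbol\Omega_1^\dagger$. Therefore

$$\|(\mathbf I-\mathbf P)\mathbf Z\|_2\le\|\mathbf Z\mathbf V_2\|_2+\|\mathbf Z\mathbf V_2\boldsymbol\Omega_2\boldsymbol\Omega_1^\dagger\|_2 .$$

Here $\|\mathbf Z\mathbf V_2\|_2=\sigma_{k+1}^q$ and $\|\mathbf Z\mathbf V_2\|_F^2=\sum_{j>k}\sigma_j^{2q}$. Applying (4) conditionally on $\boldsymbol\Omega_1$, and then (5), yields $\mathbb E\|(\mathbf I-\mathbf P)\mathbf Z\|_2\le\beta^q$.

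For each unit vector $\mathbf u$ in the range of $\mathbf I-\mathbf P$, Jensen's inequality gives

$$\|\mathbf A^\top\mathbf u\|_2^{2q}\le\mathbf u^\top(\mathbf A\mathbf A^\top)^q\mathbf u=\|\mathbf Z^\top\mathbf u\|_2^2.$$

Hence $\|(\mathbf I-\mathbf P)\mathbf A\|_2^q\le\|(\mathbf I-\mathbf P)\mathbf Z\|_2$. Take expectations and apply Jensen's inequality once more. □

We can now state the main result.

**Theorem 1 (Average spectral error bound).** *Let $\tau\ge0$, and let $\hat{\mathbf A}=\mathbf{PA}$ for a random orthogonal projector $\mathbf P$ with $\mathbb E\|\mathbf A-\hat{\mathbf A}\|_2\le\beta$. By Lemma 2, this includes the Gaussian power scheme. Then*

$$\mathbb E\|\mathbb S_\tau(\mathbf A)-\mathbb S_\tau(\hat{\mathbf A})\|_2\ \le\ \beta\ \le\ 2\beta-\min(\sigma_{k+1},\tau).$$

*In particular, (2) holds with $C=2$.*

*Proof.* The first inequality is the expectation of Proposition 1. The second holds because $\beta\ge\sigma_{k+1}$ by (1). □

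**Corollary 1 (Bound in terms of $\sigma_{k+1}$).** *With $h=\min(m,n)$,*

$$\mathbb E\|\mathbb S_\tau(\mathbf A)-\mathbb S_\tau(\hat{\mathbf A})\|_2\le\left[1+\sqrt{\frac k{p-1}}+\frac{e\sqrt{k+p}}{p}\sqrt{h-k}\right]^{1/q}\sigma_{k+1}.$$

*Proof.* In (1), use $\sigma_j\le\sigma_{k+1}$ for $j>k$. □

This implies [1, Corollary 2] in the same way that the first inequality of Theorem 1 implies (2).

## 4 EXAMPLES

The following examples are not used in the proof. They explain why it differs from the argument in [1] and show that its constants are optimal.

**General pairs of matrices** The proof of [1, Proposition 3] starts from $\|\mathbb S_\tau(\mathbf A)-\mathbb S_\tau(\mathbf B)\|_2\le\|\mathbf A-\mathbf B\|_2$ for all $\mathbf A,\mathbf B$. The proximal property gives this in the Frobenius norm only. For $\tau=1$, take

$$\mathbf A=\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}4&0\\0&1\end{pmatrix},\qquad\text{so that}\qquad \mathbb S_1(\mathbf A)-\mathbb S_1(\mathbf B)=\frac15\begin{pmatrix}1&8\\8&4\end{pmatrix}.$$

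The quadratic form of the last matrix equals $2.1$ at $(1,1)/\sqrt2$, whereas $\|\mathbf A-\mathbf B\|_2=2$.

A larger constant does not help. For symmetric $\mathbf F$ with $\|\mathbf F\|_2\le\tau$, we have $\mathbb S_\tau(\tau\mathbf I+\mathbf F)=(\mathbf F+|\mathbf F|)/2$. The map $\mathbf F\mapsto|\mathbf F|$ has no dimension-free Lipschitz constant in the spectral norm [4], [6]. Thus [1, Proposition 3] fails for every fixed $C$, and the form $\mathbf B=\mathbf{PA}$ in our Proposition 1 cannot be dropped.

**Over-sampling** The subtracted term in (2) is obtained in [1, Lemma 2] from $\|\mathbb P_\tau(\mathbf A)-\mathbb P_\tau(\hat{\mathbf A})\|_2\ge\min(\sigma_{k+1},\tau)$. This is valid when $\hat{\mathbf A}$ has rank at most $k$, but not when all $k+p$ columns are kept. If $\mathbf A$ has rank $k+1$ and $\tau>0$, then $\hat{\mathbf A}=\mathbf A$ almost surely. The left side is then zero and the right side is positive.

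**Sharpness** Let $\tau=1$, $t>1$, and let $\mathbf A=\operatorname{diag}(t,\dots,t,1,0,\dots,0)$ have order $k+p$, with $k$ entries equal to $t$. Let $\mathbf P$ project onto the span of

$$\sqrt{1-t^{-2}}\,\mathbf e_1+t^{-1}\mathbf e_{k+2},\quad\mathbf e_2,\ \dots,\ \mathbf e_k.$$

The nonzero columns of $\mathbf A-\mathbf{PA}$ are two orthogonal unit vectors, so $\|\mathbf A-\mathbf{PA}\|_2=1=\sigma_{k+1}\le\beta$. Since $(\mathbf I-\mathbf P)\mathbb S_1(\mathbf{PA})=\mathbf 0$,

$$\|\mathbb S_1(\mathbf A)-\mathbb S_1(\mathbf{PA})\|_2\ge\|(\mathbf I-\mathbf P)\mathbb S_1(\mathbf A)\mathbf e_1\|_2=1-1/t .$$

Letting $t\to\infty$ shows that the constant $1$ in Proposition 1 is optimal. Moreover, $\beta$ does not depend on $t$ and tends to $1$ as $\eta\to\infty$. Hence (2) can hold for all projectors satisfying its hypothesis only if $C\ge2$.

## 5 DISCUSSIONS

The main bound of [1] follows from a comparison that involves no randomness: thresholding does not increase the spectral error of an orthogonal projection. Because Proposition 1 holds for each realization, any moment or tail bound on $\|\mathbf A-\mathbf{PA}\|_2$ passes to the thresholded matrices without loss. This applies equally to non-Gaussian sketches and to bases reused across iterations. The sharpness example uses a projector chosen for the purpose, so it leaves open whether the Gaussian power scheme itself admits a smaller $C$.

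## REFERENCES

[1] T.-H. Oh, Y. Matsushita, Y.-W. Tai, and I. S. Kweon, "Fast randomized singular value thresholding for low-rank optimization," arXiv:1509.00296, 2015.

[2] J.-F. Cai, E. J. Candès, and Z. Shen, "A singular value thresholding algorithm for matrix completion," *SIAM J. Optim.*, vol. 20, no. 4, 2010.

[3] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Rev.*, vol. 53, no. 2, 2011.

[4] T. Kato, "Continuity of the map $S\mapsto|S|$ for linear operators," *Proc. Japan Acad.*, vol. 49, 1973.

[5] A. B. Aleksandrov and V. V. Peller, "Operator Hölder–Zygmund functions," arXiv:0907.3049, 2009.

[6] A. B. Aleksandrov and V. V. Peller, "Estimates of operator moduli of continuity," arXiv:1104.3553, 2011.

[7] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[8] J. L. van Hemmen and T. Ando, "An inequality for trace ideals," *Comm. Math. Phys.*, vol. 76, 1980.

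[9] D. Persson and D. Kressner, "Randomized low-rank approximation of monotone matrix functions," *SIAM J. Matrix Anal. Appl.*, vol. 44, no. 2, 2023.

[10] D. Persson, R. A. Meyer, and C. Musco, "Algorithm-agnostic low-rank approximation of operator monotone matrix functions," arXiv:2311.14023, 2023.

[11] S. Bellavia, L. Bertini, D. Palitta, and M. Porcelli, "Convergence analysis of the inexact singular value thresholding algorithm," arXiv:2611.36103, 2026.

[12] S. Bellavia, L. Bertini, D. Palitta, and M. Porcelli, "Randomized singular value thresholding for large-scale matrix completion," arXiv:2612.38863, 2026.

[13] E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa, "Randomized algorithms in numerical linear algebra for scientific computing," arXiv:2610.38157, 2026.
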